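# A Branching Shrinking Projection Method for Split Best Proximity Point and Equilibrium Problems That Are Nonexpansive and Monotone up to Compact Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable split best proximity point and equilibrium problems in Hilbert spaces, with linear coupling $A$. Nonexpansiveness of the mapping and monotonicity of the bifunction may fail by quadratic terms, measured by known linear operators $L_1$ and $L_2$. Under the usual closedness and semicontinuity conditions, and for a small resolvent parameter, a branching shrinking projection method converges strongly to a solution whenever $L_1$ and $L_2A$ are compact. The solution set may be nonconvex. If either operator is not compact, no deterministic method based on point evaluations converges on the whole class. When $(L_1,L_2A)$ has finite rank $N\ge1$ and the relevant constants are known, the method reaches residual $\varepsilon$ in $O(\varepsilon^{-N-2})$ evaluations. This exponent is optimal for deterministic methods in infinite dimensions.

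*2020 Mathematics Subject Classification.* 47J25; 47H09; 90C26.

*Keywords.* Shrinking projection method; best proximity point; nonmonotone equilibrium problem; compact perturbation.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $C,D\subset H_1$ and $K\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be bounded and linear. Given $S:C\to D$ and $f:K\times K\to\mathbb R$, the split best proximity point and equilibrium problem (SBPEP) asks for $p\in C$ with
$$\|p-Sp\|=d(C,D):=\inf\{\|x-y\|:x\in C,\ y\in D\}\tag{1}$$
and
$$Ap\in K,\qquad f(Ap,w)\ge0\quad\text{for all }w\in K.\tag{2}$$
Write $\mathrm{Best}_CS$ for the set defined by (1), $EP(f)=\{u\in K:f(u,\cdot)\ge0\}$, and $\Omega=\{p\in\mathrm{Best}_CS:Ap\in EP(f)\}$.

Tiammee and Suantai [1] posed this problem and gave a weakly convergent method. They later obtained strong convergence by adapting the shrinking projection method of Takahashi, Takeuchi and Kubota [3]. The terminology in their theorem is recalled in Section 2.

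**Theorem 1.1 ([2, Theorem 3.1]).** *Suppose that $\Omega\neq\emptyset$, that $f$ satisfies (A1)–(A4), and that $S$ is best proximally nonexpansive, has the proximal property and maps $C_0$ into $D_0$. Starting from $x_0\in C_0$, put*
$$\begin{cases}u_n=(1-\alpha_n)x_n+\alpha_nP_CSx_n,\\ y_n=P_C[u_n+\gamma A^*(T^f_{r_n}-I)Au_n],\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|u_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x_0,\end{cases}\tag{3}$$
*where $0<\gamma<\|A\|^{-2}$, $\alpha_n\in(0,1]$, $\limsup\alpha_n<1$, and (as the proof requires) $\alpha_n$ and $r_n$ stay away from zero. Then $\{x_n\}$ converges strongly to a point of $\Omega$.*

Inertia and mixed equilibrium problems were added in [4]. Related methods treat split problems with pseudomonotone bifunctions [5], and equilibrium problems having a Minty solution, that is, a point $u$ with $f(\cdot,u)\le0$ [6, 7]. Splitting under semimonotonicity conditions is studied in [8]. The projection methods among these rely on a global inequality at a solution, which guarantees that their convex cuts never remove it.

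In this paper that inequality need only hold up to a compact term. We assume
$$\|Sx-Sp\|^2\le\|x-p\|^2+m\|L_1(x-p)\|^2,\qquad f(u,w)+f(w,u)\le\|L_2(u-w)\|^2.$$
The first inequality is required on bounded sets, at one solution $p$, and with an unknown constant $m$. We keep the remaining conditions on $f$ and a weakened proximal property. The results are as follows.

- If $L_1$ and $L_2A$ are compact, a branching shrinking projection method, which takes these operators as input, converges strongly to a solution (Theorem 3.1). The case $L_1=L_2=0$ covers every problem in Theorem 1.1. When $A$ is compact, $f$ may come from an arbitrary Lipschitz operator.
- If $L_1$ or $L_2A$ is not compact, no deterministic method using point evaluations converges to a solution on all such problems, even weakly (Theorem 3.5).
- For finite rank $N\geq1$ and known constants, the method has the optimal deterministic worst-case order $\varepsilon^{-N-2}$ (Theorem 3.6). This count concerns evaluations, not the cost of the projections.

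Several ingredients are classical. Compact perturbations of nonexpansive maps appear in Browder's existence theory [9]. Galerkin methods for A-proper maps [10] give strongly convergent subsequences, and full convergence when the solution is unique. Subdividing only the nonconvex directions is a standard device of global optimization [11, 12], and Houska and Chachuat [13] use complete search to find approximate minimizers in Hilbert space. Our lower bounds use resisting oracles in the sense of [14].

The new point in the convergence proof is to make the *whole* sequence converge in norm, without uniqueness of the solution or compactness of the domain. We do this by charging a cost for switching between pieces. We know of no earlier convergence theorem for the SBPEP under these hypotheses.

## 2. Preliminaries

We write $B(x,R)$ for a closed ball and $P_E$ for the metric projection onto a nonempty closed convex set $E$. The following facts are standard.

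**Lemma 2.1.** *For $z\in E$,*
$$\|z-P_Ex_0\|^2\le\|z-x_0\|^2-\|P_Ex_0-x_0\|^2.$$
*Consequently, if $\{E_j\}$ is a decreasing sequence of nonempty bounded closed convex sets, then $\{P_{E_j}x_0\}$ converges strongly.*

Let $C_0$ be the set of points of $C$ at distance $d(C,D)$ from $D$, and define $D_0$ symmetrically. The *gap vector* $v$ is the unique element of least norm in $\overline{D-C}$. It equals $P_Dc-c$ for any $c\in C_0$. By uniqueness,
$$\mathrm{Best}_CS=\{x\in C:Sx=x+v\}.\tag{4}$$

**Definition 2.2 (see [2, 15]).** The mapping $S$ is *best proximally nonexpansive* if $\|Sx-Sp\|\le\|x-p\|$ for all $x\in C$ and $p\in\mathrm{Best}_CS$. It has the *proximal property* if $z_n\rightharpoonup z$ in $C$ and $\|z_n-Sz_n\|\to d(C,D)$ imply $z\in\mathrm{Best}_CS$.

The usual conditions on $f$ are, for all $u,w,y\in K$:

- (A1) $f(u,u)=0$;
- (A2) $f(u,w)+f(w,u)\le0$;
- (A3) $\limsup_{t\downarrow0}f((1-t)u+ty,w)\le f(u,w)$;
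- (A4) $f(u,\cdot)$ is convex and lower semicontinuous.

Let $L_1$ and $L_2$ be bounded linear operators from $H_1$ and $H_2$, respectively, into Hilbert spaces. We use these weaker conditions:

- (A2′) $f(u,w)+f(w,u)\le\|L_2(u-w)\|^2$ for all $u,w\in K$.
- (S1) If $z_n\to z$ strongly in $C$ and $\|z_n-Sz_n\|\to d(C,D)$, then $z\in\mathrm{Best}_CS$.
- (S2) There is $p\in\Omega$ such that, on each bounded subset of $C$ and for some $m\ge0$ depending on that subset,
$$\|Sx-Sp\|^2\le\|x-p\|^2+m\|L_1(x-p)\|^2.\tag{5}$$

Condition (S1) holds if $S$ is continuous or has the proximal property.

**Lemma 2.3 ([16, 17]).** *If $f$ satisfies (A1)–(A4), $r>0$ and $q\in H_2$, there is $w\in K$ such that*
$$f(w,y)+\tfrac1r\langle y-w,w-q\rangle\ge0\quad\text{for all }y\in K.\tag{6}$$

**Lemma 2.4.** *Let $f$ satisfy (A1), (A2′), (A3), (A4), and let $r>0$ with $r\|L_2\|^2<1$. Then (6) has a unique solution $w=T_r^fq$. The mapping $T_r^f$ is Lipschitz, and its fixed point set is $EP(f)$.*

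*Proof.* Put $\mu=\|L_2\|^2$. The bifunction $f(w,y)+\mu\langle y-w,w-q\rangle$ satisfies (A1)–(A4). Applying Lemma 2.3 to it with parameter $(1/r-\mu)^{-1}$ gives a solution of (6). If $w,w'$ solve (6) for $q,q'$, adding the two inequalities gives
$$(1-r\mu)\|w-w'\|^2\le\langle w-w',q-q'\rangle.$$
This proves uniqueness and the Lipschitz property. Finally, $w=q$ solves (6) exactly when $q\in EP(f)$. ∎

**Lemma 2.5.** *Let $L$ be a compact linear operator between Hilbert spaces, $E$ a nonempty bounded closed convex set, and $\delta>0$. Then $E$ is a finite union of sets $E_i$, each cut from $E$ by finitely many linear inequalities, with $\operatorname{diam}L(E_i)\le\delta$.*

*Proof.* Take a finite $\delta/2$-net $\{z_i\}$ of $L(E)$, and put $E_i=\{x\in E:\|Lx-z_i\|\le\|Lx-z_j\|\text{ for all }j\}$. ∎

## 3. Main results

Let $f$ satisfy (A1), (A2′), (A3), (A4), and fix $r>0$ with $4r\|L_2\|^2\le1$. Put $Lx=(L_1x,L_2Ax)$. For $x\in C$ define
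$$g(x)=x+v-Sx,\qquad h(x)=Ax-T_r^fAx,$$
$$a(x)=g(x)+A^*h(x),\qquad \rho(x)=\big(\|g(x)\|^2+\|h(x)\|^2\big)^{1/2}.$$
By (4) and Lemma 2.4, the residual $\rho$ vanishes exactly on $\Omega$. Moreover,
$$\|a(x)\|\le\kappa\rho(x),\qquad\kappa=(1+\|A\|^2)^{1/2}.\tag{7}$$

A *word* is a finite string of positive integers. We write $|\sigma|$ for the length of $\sigma$ and $\sigma\wedge\tau$ for the longest common initial segment of $\sigma$ and $\tau$. We write $\sigma\succeq\tau$ when $\tau$ is an initial segment of $\sigma$.

**Algorithm** (for compact $L$). Choose $x_0\in C$, $\eta>0$ and the following sequences, indexed by $k\ge0$:

- positive integers $R_k$, taking every positive integer value infinitely often;
- positive numbers $M_k$ increasing to $\infty$;
- numbers $\Delta_k\ge2R_k\|L\|$, with $\Delta_k=0$ if $L=0$.

The algorithm runs in stages and keeps a finite list of closed convex *pieces* $E_\sigma$ labelled by words. Stage $k$ starts with the single piece $E_\emptyset=C\cap B(x_0,R_k)$. Iterations are numbered $n=1,2,\dots$ across all stages, and $\sigma_0=\emptyset$. In stage $k$, iteration $n$ has three steps.

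1. Choose a label $\sigma_n$ in the list that minimizes
$$\operatorname{dist}(x_0,E_\sigma)+\eta\,2^{-|\sigma\wedge\sigma_{n-1}|}.\tag{8}$$
Put $x_n=P_{E_{\sigma_n}}x_0$, $\ a_n=a(x_n)$, $\ \rho_n=\rho(x_n)$ and $\delta_n=2^{-|\sigma_n|}\Delta_k$.

2. If $\rho_n^2\ge2M_k\delta_n^2$, *cut*: replace $E_{\sigma_n}$ by
$$\{z\in E_{\sigma_n}:\langle a_n,x_n-z\rangle\ge\rho_n^2/4\}.\tag{9}$$
Otherwise *split*: replace $E_{\sigma_n}$ by finitely many closed convex pieces $E_{\sigma_n1},E_{\sigma_n2},\dots$ with the same union, whose images under $L$ have diameter at most $\delta_n/2$.

3. Discard empty pieces. If none remains, start stage $k+1$.

A split occurs only when $\delta_n>0$, so Lemma 2.5 makes it possible. Throughout stage $k$,
$$\operatorname{diam}L(E_\sigma)\le2^{-|\sigma|}\Delta_k.\tag{10}$$
Each iteration evaluates $S$ and $T_r^f$ once.

**Theorem 3.1 (Strong convergence theorem).** *Let $S$ satisfy (S1) and (S2), let $f$ satisfy (A1), (A2′), (A3), (A4), and let $r>0$ with $4r\|L_2\|^2\le1$. If $L_1$ and $L_2A$ are compact, then $\{x_n\}$ converges strongly to a point $x^*\in\Omega$.*

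*If, in addition, $p\in\Omega$ satisfies (5) on all of $C$ with one constant $m$, and $M_0\ge\max\{m,4r\}$, then $\|x^*-x_0\|\le\|p-x_0\|+\eta$.*

*Proof.* **Step 1: the basic inequality.** Let $p\in\Omega$ and $x\in C$ satisfy (5). Since $Sx-Sp=x-p-g(x)$, we have
$$\|g(x)\|^2\le2\langle g(x),x-p\rangle+m\|L_1(x-p)\|^2.$$
Put $w=T_r^fAx$ and $h=h(x)$. By (6), (A2′) and $f(Ap,w)\ge0$,
$$\begin{aligned}\|h\|^2-\langle h,A(x-p)\rangle&=\langle h,Ap-w\rangle\le rf(w,Ap)\le r\|L_2(w-Ap)\|^2\\&\le2r\|L_2A(x-p)\|^2+\tfrac12\|h\|^2.\end{aligned}$$
Combining the two estimates gives
$$\rho(x)^2\le2\langle a(x),x-p\rangle+\max\{m,4r\}\,\|L(x-p)\|^2.\tag{11}$$

**Step 2: there is a last stage.** Take $p$ as in (S2), a positive integer $R\ge\|p-x_0\|$, and a constant $m$ valid on $C\cap B(x_0,R)$. Some $k$ satisfies $R_k=R$ and $M_k\ge\max\{m,4r\}$.

If stage $k$ is reached, its first piece contains $p$. Splits preserve the union of the pieces. If a piece containing $p$ is cut at iteration $n$, then (10) and (11) give
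$$2\langle a_n,x_n-p\rangle\ge\rho_n^2-M_k\delta_n^2\ge\rho_n^2/2,$$
so $p$ survives the cut. Hence stage $k$ never ends.

The algorithm therefore has a last stage, which may be earlier than $k$. We now work in the last stage, and denote its parameters by $R,M,\Delta$. Steps 3 and 4 do not use (11).

**Step 3: the labels stabilize.** Call a word $\tau$ *stable* if $\sigma_n\succeq\tau$ for all large $n$. The empty word is stable. We claim that if a stable word $\tau$ is split, then one of its children $\tau i$ is stable.

For large $n$ there is $i_n$ with $\sigma_n\succeq\tau i_n$. Let $I$ be the finite set of indices that occur infinitely often in $\{i_n\}$. For $i\in I$, let $b_n(i)$ be the least distance from $x_0$ to a piece whose label extends $\tau i$, at the start of iteration $n$. Such a piece exists because $i$ occurs again. The union of these pieces decreases with $n$, so $b_n(i)$ increases to a limit $b(i)\le R$.

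Suppose that $n$ is large and $i_n\ne i_{n-1}$. Both indices lie in $I$. We have $|\sigma_n\wedge\sigma_{n-1}|=|\tau|$, whereas $|\sigma\wedge\sigma_{n-1}|\ge|\tau|+1$ for every $\sigma\succeq\tau i_{n-1}$. Thus (8) gives
$$b_n(i_n)+\eta2^{-|\tau|}\le b_n(i_{n-1})+\eta2^{-|\tau|-1}.$$
For large $n$ this forces $b(i_n)<b(i_{n-1})$. Since $I$ is finite, $i_n$ changes only finitely often. This proves the claim.

**Step 4: convergence.** By Step 3, one of two cases occurs.

*Case 1: some stable word $\tau$ is never split.* For all large $n$ we then have $\sigma_n=\tau$, and iteration $n$ is a cut. By Lemma 2.1, $x_n$ converges strongly to some $x^*\in C$. By (7) and (9), $\rho_n\le4\kappa\|x_n-x_{n+1}\|\to0$.

*Case 2: there are stable words $\tau_0\preceq\tau_1\preceq\cdots$, with $|\tau_j|=j$, each of which is split.* Let $n_j$ be the iteration at which $\tau_j$ is split, and let $F_j$ be its piece just before the split. The sets $F_j$ decrease and $x_{n_j}=P_{F_j}x_0$. Hence $x_{n_j}\to x^*$ for some $x^*\in C$, and $d_j=\|x_{n_j}-x_0\|$ increases to $d=\|x^*-x_0\|$. The splitting test gives
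$$\rho_{n_j}^2<2M\Delta^24^{-j}\to0.$$

Fix $j$, and let $n>n_j$ be so large that both $\sigma_{n-1}$ and $\sigma_n$ extend $\tau_j$. Choose $i>j$ with $n_{i-1}<n\le n_i$. At iteration $n$ the label $\tau_i$ is in the list, its piece contains $F_i$, and $|\tau_i\wedge\sigma_{n-1}|\ge j$. Comparing $\sigma_n$ with $\tau_i$ in (8) yields
$$\|x_n-x_0\|\le d+\eta2^{-j}.$$
Also $x_n\in F_j$. Lemma 2.1 therefore gives
$$\limsup_{n\to\infty}\|x_n-x^*\|\le\|x_{n_j}-x^*\|+\big((d+\eta2^{-j})^2-d_j^2\big)^{1/2}.$$
Letting $j\to\infty$, we obtain $x_n\to x^*$.

**Step 5: the limit.** In both cases $\rho_n\to0$ along a subsequence. Along it, $Sx_n-x_n\to v$, so $x^*\in\mathrm{Best}_CS$ by (S1). Continuity of $T_r^f$ gives $T_r^fAx^*=Ax^*$. Thus $x^*\in\Omega$.

Finally, let $p$ be as in the last assertion. If $\|p-x_0\|>R$, the assertion is immediate. Otherwise the argument of Step 2 shows that $p$ always lies in some piece of the last stage. Then (8) gives $\|x_n-x_0\|\le\|p-x_0\|+\eta$. ∎

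The first corollary covers the problems of Theorem 1.1. It needs neither $S(C_0)\subset D_0$ nor the value of $\|A\|$.

**Corollary 3.2.** *Let $\Omega\neq\emptyset$, let $S$ be best proximally nonexpansive and satisfy (S1), and let $f$ satisfy (A1)–(A4). With $L_1=L_2=0$ and any $r>0$, the algorithm never splits, and $x_n\to P_\Omega x_0$.*

*Proof.* Here $\delta_n=0$, so there is only one piece. By Step 2, in the last stage it always contains $\Omega\cap B(x_0,R)$. By Lemma 2.1, every $p$ in this set satisfies $\|p-x^*\|^2\le\|p-x_0\|^2-\|x^*-x_0\|^2$. Points outside the ball are farther from $x_0$ than $x^*$ is. ∎

Taking $L_1=0$ and $L_2=\sqrt\mu\,I$ shows that a compact coupling makes monotonicity unnecessary.

**Corollary 3.3.** *Let $A$ be compact, let $\Omega\ne\emptyset$, and let $S$ be best proximally nonexpansive and satisfy (S1). Let $f$ satisfy (A1), (A3), (A4) and $f(u,w)+f(w,u)\le\mu\|u-w\|^2$, where $\mu\ge0$. If $4r\mu\le1$, then $\{x_n\}$ converges strongly to a point of $\Omega$. This applies to $f(u,w)=\langle Gu,w-u\rangle$ for every $\mu$-Lipschitz $G:K\to H_2$.*

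For the next class of mappings, one choice of $L_1$ works for all members.

**Corollary 3.4.** *Let $H_1$ be separable, and let $f$, $r$ and $L_2A$ be as in Theorem 3.1. Suppose that $S=S_1+S_2$ on $C$, where:*

- *$S_1:C\to H_1$ is $\theta$-Lipschitz with $\theta<1$;*
- *$S_2:H_1\to H_1$ is sequentially weak-to-norm continuous and is Fréchet differentiable at some $p\in\Omega$.*

*Then, for every injective compact $L_1$, the sequence $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* Continuity gives (S1). Put $\epsilon=(1-\theta)/2$. We claim that on each bounded set there is $c$ with
$$\|S_2x-S_2p\|\le\epsilon\|x-p\|+c\|L_1(x-p)\|.$$
Otherwise some bounded sequence satisfies
$$\|S_2z_n-S_2p\|>\epsilon\|z_n-p\|+n\|L_1(z_n-p)\|.$$
The left side is bounded, so $L_1(z_n-p)\to0$. Injectivity gives $z_n\rightharpoonup p$. The left side then tends to zero, so $z_n\to p$. With $e_n=(z_n-p)/\|z_n-p\|$ we get
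$$\|S_2'(p)e_n\|+o(1)>\epsilon+n\|L_1e_n\|.$$
Hence $L_1e_n\to0$ and $e_n\rightharpoonup0$. The derivative of a compact mapping is compact, so $S_2'(p)e_n\to0$. This contradiction proves the claim.

With $\theta'=\theta+\epsilon<1$ we now have $\|Sx-Sp\|\le\theta'\|x-p\|+c\|L_1(x-p)\|$. The Cauchy–Schwarz inequality gives (5) with $m=c^2/(1-\theta'^2)$. ∎

We next show that compactness cannot be weakened. A *deterministic method* knows all the data except $S$ and $f$. At step $n$ it evaluates $S$ and $T_r^f$ at finitely many adaptively chosen points, and then outputs $x_n$. Its memory and computations are unrestricted.

**Theorem 3.5 (Necessity of compactness).** *Fix $A,L_1,L_2$ and $r>0$ with $4r\|L_2\|^2\le1$, and suppose that $L_1$ or $L_2A$ is not compact. Let $C=D=H_1$ and $K=H_2$. For every deterministic method there are a Lipschitz mapping $S$ and a continuous bifunction $f$, satisfying all the other hypotheses of Theorem 3.1, for which the outputs do not converge weakly to a point of $\Omega$.*

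*Proof.* Let $J$ be a noncompact one of $L_1$ and $L_2A$. By the spectral theorem for $J^*J$, it is bounded below on an infinite-dimensional closed subspace $Y\subset H_1$. So there is a bounded linear operator $\Lambda$, with values in $Y$, such that $\Pi=\Lambda J$ is the identity on $Y$. Fix a unit vector $e_0\in Y$. To each 1-Lipschitz function $\varphi:Y\to[0,\infty)$ we attach a problem, using a small $t>0$ independent of $\varphi$.

If $J=L_1$, take $f=0$ and $Sx=x-t\varphi(\Pi x)\Pi^*e_0$. For small $t$,
$$\|Sx-Sy\|^2\le\|x-y\|^2+(2t+t^2\|\Pi\|^2)\|\Pi(x-y)\|^2\le\|x-y\|^2+\|L_1(x-y)\|^2.$$

If $J=L_2A$, take $S=I$ and
$$f(u,w)=t\varphi(\Lambda L_2u)\langle e_0,\Lambda L_2(w-u)\rangle.$$
Then (A1), (A3) and (A4) hold, and (A2′) holds when $t\|\Lambda\|^2\le1$.

In both cases $\Omega=\{x:\varphi(\Pi x)=0\}$. Each answer to an evaluation is preserved if $\varphi$ is changed while its value at one *recorded point* is kept. In the first case that point is $\Pi x$. In the second it is $\Lambda L_2w$, where $w$ is the resolvent returned; this follows from uniqueness in Lemma 2.4.

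We build $\varphi$ from two chains of pairs $(c,s)\in Y\times(0,1]$. The positive chain starts at $(e_0,1)$ and the negative chain at $(-e_0,1)$. Put
$$\psi_{c,s}(y)=\max\{s,\|y-c\|\}.$$
During step $n$, answer according to the minimum of the functions $\psi_{c,s}$ built so far. After the output $x_n$, extend the negative chain if $\langle\Pi x_n,e_0\rangle\ge0$, and the positive chain otherwise.

To extend a chain ending at $(c,s)$, append $(c+se,s/2)$. Here $e\in Y$ is a unit vector orthogonal to $e_0$ and to $y-c$ for every point $y$ recorded so far. For such $y$,
$$\|y-c-se\|^2=\|y-c\|^2+s^2\ge\psi_{c,s}(y)^2,$$
so no earlier answer changes.

Let $\varphi$ be the infimum of all the functions built. It is 1-Lipschitz and consistent with the whole run. Its zeros are exactly the limits of the centres of the infinite chains. At least one chain is infinite, so $\Omega\neq\emptyset$ and (S2) holds.

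Suppose that $x_n\rightharpoonup x\in\Omega$. If $\Pi x$ is the limit of the positive chain, then $\langle\Pi x_n,e_0\rangle\to1$. That chain is then extended only finitely often, a contradiction. The negative chain is treated in the same way. ∎

In finite rank, the cost of branching can be determined.

**Theorem 3.6 (Optimal number of evaluations).** *Let $N\ge1$ and $\varepsilon>0$.*

*(a) In Theorem 3.1, let $L$ have rank $N$. Suppose that some $p\in\Omega\cap B(x_0,R_0)$ satisfies (5) on $C\cap B(x_0,R_0)$, with $M_0\ge\max\{m,4r\}$. Take $\Delta_0=2\sqrt N R_0\|L\|$, and split along dyadic cubes in the range of $L$. If $\rho_1,\dots,\rho_n>\varepsilon$, then*
$$n\le2\Big(1+\frac{2\sqrt{2M_0}\,\Delta_0}{\varepsilon}\Big)^N\Big(1+\frac{16\kappa^2R_0^2}{\varepsilon^2}\Big).$$

*(b) Let $C=D=H_1=\mathbb R^N\times\ell_2$, and let $L_1$ be the projection onto $\mathbb R^N$. Let $K=H_2$, $A=0$, $f=0$, $L_2=0$, $r=1/4$ and $x_0=0$. Suppose that a deterministic method returns a point after at most $4^{-N-1}\varepsilon^{-N-2}-1$ evaluations of $S$. Then, for some Lipschitz $S$ satisfying the hypotheses of (a) with $R_0=M_0=1$, the returned point has residual greater than $\varepsilon$.*

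*Proof.* (a) By Step 2, stage $0$ never ends. The image of its first piece lies in an $N$-dimensional cube of diameter $\Delta_0$. Each split divides the current cube into $2^N$ congruent cubes and intersects the piece with their preimages.

During the first $n$ iterations, a word of length $j$ is split only if $2^j<Q:=\sqrt{2M_0}\,\Delta_0/\varepsilon$. Every label created therefore has $2^{|\sigma|}\le1+2Q$. So there are at most $2(1+2Q)^N$ labels.

If the same label is chosen at iterations $i<i'\le n$, then iteration $i$ was a cut. By (7), (9) and Lemma 2.1,
$$\|x_{i'}-x_0\|^2-\|x_i-x_0\|^2\ge\|x_{i'}-x_i\|^2\ge\frac{\varepsilon^2}{16\kappa^2}.$$
Each label is thus chosen at most $1+16\kappa^2R_0^2/\varepsilon^2$ times.

(b) Treat the returned point as one more query. Let $z_1,\dots,z_n$ be the distinct queries, so that $n\le4^{-N-1}\varepsilon^{-N-2}$. Answer $z_i$ with $w_i=z_i+2\varepsilon e_i$, where $e_i\in\{0\}\times\ell_2$ is a unit vector orthogonal to $z_i,e_1,\dots,e_{i-1}$. Every query then has residual $2\varepsilon$. It remains to find an admissible $S$ with these values.

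For $s\in\mathbb R^N$ put $I(s)=\{i:\|L_1z_i-s\|<2\varepsilon\}$. The average of $|I(s)|$ over the ball $\|s\|\le1/2$ is at most $n(4\varepsilon)^N\le1/(4\varepsilon^2)$. Choose $s$ in this ball, different from every $L_1z_i$, with $|I(s)|\le1/(4\varepsilon^2)$. Put
$$p=(s,0)+\varepsilon\sum_{i\in I(s)}e_i,\qquad \|x\|_*^2=\|x\|^2+\|L_1x\|^2.$$
Then $\|p\|\le1$. Considering $i\in I(s)$ and $i\notin I(s)$ separately, we find
$$\|w_i-p\|^2=\|z_i-p\|^2+4\varepsilon^2-4\varepsilon\langle e_i,p\rangle\le\|z_i-p\|_*^2.$$

Choose $t>0$ smaller than all the numbers $\|z_i-p\|_*$ and $\frac12\|z_i-z_j\|_*$, $i\ne j$. Define
$$Sx=p+\sum_i\max\{0,\,1-\|x-z_i\|_*/t\}\,(w_i-p).$$
This mapping is Lipschitz, with $Sp=p$ and $Sz_i=w_i$. At most one coefficient in the sum is nonzero at any point. If it is the $i$th, then
$$\|Sx-p\|\le\|z_i-p\|_*-\|x-z_i\|_*\le\|x-p\|_*.$$
Hence (5) holds everywhere with $m=1$. ∎

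## 4. Example

We modify the example of [2] so that both nonexpansiveness and monotonicity fail.

**Example 4.1.** Let $H_1=\mathbb R^2\times\ell_2$ and $H_2=\mathbb R$. Let $U$ be the right shift on $\ell_2$ and $B$ the closed unit ball of $\ell_2$. Put
$$C=[-1,0]\times[0,1]\times B,\qquad D=[3,7]\times[0,1]\times B,\qquad K=[\tfrac14,1],$$
$$S(s,t,y)=(3-s,\,t^2,\,Uy),\qquad A(s,t,y)=t,\qquad f(u,w)=(\tfrac12-u)(w-u).$$
Then $v=(3,0,0)$, and
$$\mathrm{Best}_CS=\{(0,0,0),(0,1,0)\},\qquad EP(f)=\{\tfrac14,\tfrac12,1\}.$$
Both sets are disconnected, $f$ has no Minty solution, and $\Omega=\{p\}$ with $p=(0,1,0)$.

Start from $x_0=(0,t_0,0)$ with $0<t_0<1$. Iteration (3) gives $u_0=(0,\,t_0-\alpha_0t_0(1-t_0),\,0)$, which is farther from $p$ than $x_0$ is. Its first cut therefore removes the only solution.

On the other hand, for $x=(s,t,y)\in C$,
$$\|Sx-Sp\|^2\le\|x-p\|^2+3(t-1)^2,\qquad f(u,w)+f(w,u)=(u-w)^2.$$
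Theorem 3.1 applies with $L_1=A$, $L_2=I$ and $r=1/4$, and gives $x_n\to p$ from every $x_0\in C$. Here $L$ has rank one, so a split can simply bisect an interval of values of $t$. With $R_0=2$ and $M_0=3$, Theorem 3.6(a) gives an iterate with residual at most $\varepsilon$ within $O(\varepsilon^{-3})$ evaluations.

## References

[1] J. Tiammee, S. Suantai, On solving split best proximity point and equilibrium problems in Hilbert spaces. *Carpathian J. Math.* 35 (2019) 385–392.

[2] S. Suantai, J. Tiammee, The shrinking projection method for solving split best proximity point and equilibrium problems. *Filomat* 35 (2021).

[3] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* 341 (2008) 276–286.

[4] S. Husain et al., Inertial projection algorithm for solving split best proximity point and mixed equilibrium problems in Hilbert spaces. *Axioms* 11 (2022) 321.

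[5] N. Petrot, M. Rabbani, M. Khonchaliew, V. Dadashi, A new extragradient algorithm for split equilibrium problems and fixed point problems. *J. Inequal. Appl.* (2019), doi:10.1186/s13660-019-2086-7.

[6] J. J. Strodiot, P. T. Vuong, T. T. V. Nguyen, A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces. *J. Global Optim.* 64 (2016) 159–178.

[7] L. Deng, R. Hu, Y. Fang, A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces. arXiv:2006.04022.

[8] J. H. Alcantara, M. N. Dao, A. Takeda, A splitting framework for composite semimonotone inclusions. arXiv:2608.16609.

[9] F. E. Browder, Semicontractive and semiaccretive nonlinear mappings in Banach spaces. *Bull. Amer. Math. Soc.* 74 (1968) 660–665.

[10] W. V. Petryshyn, On the approximation-solvability of equations involving A-proper and pseudo-A-proper mappings. *Bull. Amer. Math. Soc.* 81 (1975) 223–312.

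[11] S. A. Vavasis, Approximation algorithms for indefinite quadratic programming. *Math. Program.* 57 (1992) 279–311.

[12] H. Konno, P. T. Thach, H. Tuy, *Optimization on Low Rank Nonconvex Structures.* Kluwer, 1997.

[13] B. Houska, B. Chachuat, Global optimization in Hilbert space. *Math. Program.* 173 (2019) 221–249.

[14] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[15] R. Suparatulatorn, S. Suantai, A new hybrid algorithm for global minimization of best proximity points in Hilbert spaces. *Carpathian J. Math.* 35 (2019) 95–102.

[16] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems. *Math. Student* 63 (1994) 123–145.

[17] P. L. Combettes, S. A. Hirstoaga, Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal.* 6 (2005) 117–136.
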